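# A Tight Lower Bound for Communication-free Load Control under Time-varying Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible loads can share a change in generation optimally while observing only the consumption-generation mismatch. Brooks, Hager and Zhu proved this for a step change and strongly convex, possibly nonsmooth disutilities, using a decentralized multi-block ADMM (DM-ADMM). We determine how far their result extends to time-varying problems. We assume that the mismatch is measured exactly, that optimal prices stay in a known interval, and that generation and the loads' price responses drift by at most a small amount $\delta$ per step, in normalized units. Let $L=\log(1/\delta)$. The least worst-case asymptotic tracking error of a deterministic algorithm is $\Theta(\delta L/\log L)$, with constants independent of the number $n\ge2$ of loads. For $n\ge L$, the lower bound also holds on average for randomized algorithms, and it holds over a long generation ramp even with fixed disutilities. For fixed $n$, DM-ADMM with a fixed penalty in its proven convergence range has error $\Theta(\delta^{1/2})$, while suitably tuned proximal Jacobian ADMM has error $\Theta(\delta^{2/3})$. No deterministic rule for a common price with a fixed proximal weight improves on the exponent $2/3$.

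## I. Introduction

The frequency of a power grid tells every connected device how far consumption is from generation. Flexible loads can therefore help balance the grid without a communication network. They should also divide the effort so that total disutility is minimal, although each load knows only its own disutility.

This paper builds on the work of Brooks, Hager and Zhu [1]. Their DM-ADMM algorithm uses only the mismatch. Unlike the earlier analysis of Zhao, Topcu and Low [2], their convergence theorem allows disutilities with kinks. It concerns a single step change, and they name time-varying generation as future work.

Kinks make this extension difficult. A load sitting at a kink ignores a whole interval of prices. A small change in generation can then move the optimal price a long way, although the optimal allocation barely moves. The loads must locate the new price through the mismatch, which is also the quantity they must keep small.

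The closest tracking results do not cover this situation. Cao and Liu [4] analyze dynamic ADMM for sharing problems with a smooth coupling cost, and their measure of drift includes the movement of the multiplier. Simonetto [5] bounds time-averaged residuals of nonsmooth methods when the fixed points move slowly. Zhang, Dall'Anese and Hong [6] track solutions of perturbed optimality conditions. Madden, Becker and Dall'Anese [7] prove tight bounds for first-order methods on smooth problems, with a lower bound in infinite dimension. We know of no earlier lower bound for arbitrary tracking algorithms that observe only the mismatch.

In this work we prove such a bound and construct an algorithm that attains it. Under the assumptions of Section II, the worst-case asymptotic errors are as follows.

| Method | Error as $\delta\to0$ |
|---|---|
| DM-ADMM [1], fixed $n$, fixed penalty in the range of [1] | $\Theta(\delta^{1/2})$ |
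| Proximal Jacobian ADMM (PJ-ADMM) [3], fixed $n$, tuned to $\delta$ | $\Theta(\delta^{2/3})$ |
| Best deterministic algorithm using only the mismatch, any $n\ge2$ | $\Theta(\delta L/\log L)$ |
| Coordinator that knows all data of the previous step | at most $2\delta$ |

Several tools are borrowed. The lower bounds use the fooling-set argument [8], the augmented indexing problem [9], and entropy accounting as in data-rate theorems [10]. Locating concentrated mass through its centroid is an idea from adaptive sparse recovery [11]. Running a slow, wide search alongside a fast, narrow one appears in selection on evolving data [12]. The ADMM upper bounds use a theorem of Vladimirov, Elsner and Beyn [13].

Section II states the problem, and Section III gives the algorithm. Section IV proves that its error has optimal order. Section V treats the two ADMM methods, and Section VI concludes.

## II. Problem Formulation

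At time $k=0,1,\ldots$, the $n\ge2$ loads should solve

$$\text{minimize }\sum_{i=1}^n f_i^k(x_i)\quad\text{subject to }\sum_{i=1}^n x_i=C^k. \tag{1}$$

Denote the solution by $x^{\star k}$. The *response* of load $i$ to a price $p$, and the resulting mismatch, are

$$\chi_i^k(p)=\arg\min_x\{f_i^k(x)-px\},\qquad g^k(p)=\sum_i\chi_i^k(p)-C^k .$$

We call a sequence of problems *admissible* if it satisfies the following.

**Assumption 1.** Each $f_i^k$ is proper, lower semicontinuous and $\mu$-strongly convex. It equals $+\infty$ outside a bounded interval $[a_i,b_i]$ that does not depend on $k$.

**Assumption 2.** $g^k(0)\le0\le g^k(Y)$ for all $k$, where $Y>0$ is known.

**Assumption 3.** $|C^{k+1}-C^k|+\sum_i\sup_p|\chi_i^{k+1}(p)-\chi_i^k(p)|\le\delta$ for all $k$.

For fixed disutilities, Assumption 3 is a ramp limit on generation. We choose units in which $Y=1$ and $\mu=n$, so power is measured in multiples of the original $nY/\mu$. Logarithms are to base 2, and $L=\log(1/\delta)$. Throughout, $\delta$ is positive and below a sufficiently small absolute constant.

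Each response is bounded, nondecreasing and $1/n$-Lipschitz. Conversely, any such function $\chi$ is the response of a $\mu$-strongly convex disutility, namely the conjugate of $p\mapsto\int_0^p\chi$. We specify examples in this way. Piecewise linear responses give piecewise quadratic disutilities.

All responses move in the same direction with the price, and $x^{\star k}$ is the response to any zero of $g^k$. Hence

$$\|\chi^k(p)-\chi^k(p')\|_1=|g^k(p)-g^k(p')|,\qquad \|\chi^k(p)-x^{\star k}\|_1=|g^k(p)|. \tag{2}$$

Applying (2) at time $k+1$ to a zero of $g^k$ gives $\|x^{\star,k+1}-x^{\star k}\|_1\le2\delta$.

As in the convergence analysis of [1], every load observes the residual $r^k=\sum_ix_i^k-C^k$ exactly. In an *algorithm*, load $i$ chooses $x_i^k\in[a_i,b_i]$ as a measurable function of $f_i^0,\ldots,f_i^k$ and $r^0,\ldots,r^{k-1}$. The rule may depend on $i,k,n$ and $\delta$. A randomized algorithm may also use a shared seed that is independent of the problem.

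The error at time $k$ is

$$\varepsilon^k=\|x^k-x^{\star k}\|_1\ \ge\ |r^k|.$$

The *tracking error* $\mathcal E$ of a deterministic algorithm is the supremum of $\limsup_k\varepsilon^k$ over admissible sequences.

## III. Decentralized Multi-scale Price Search

Our algorithm replaces the common price by a common distribution of prices. Let $\bar p$ be the projection of $p$ onto $[0,1]$, and put $G^k(p)=g^k(\bar p)+p-\bar p$. This function is nondecreasing and 1-Lipschitz, and it changes by at most $\delta$ per step. By Assumption 2,

$$|g^k(\bar p)|\le|G^k(p)|,\qquad |G^k(p)-p|\le1. \tag{3}$$

To *play* a compactly supported probability measure $\nu$, each load consumes $x_i^k=\int\chi_i^k(\bar p)\,d\nu(p)$. By (2) and (3),

$$\int G^k\,d\nu=r^k+\int(p-\bar p)\,d\nu,\qquad \varepsilon^k\le\int|G^k|\,d\nu. \tag{4}$$

Thus every load learns $\int G^kd\nu$. Set

$$m=\lceil L/\log L\rceil,\qquad M_s=3000\cdot2^s m\delta,\qquad S=\min\{s\ge0:M_s\ge4\}\le L.$$

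Each *level* $s=0,\ldots,S$ stores prices $p_s^-$ and $p_s^+$, at which $G^k$ should be near $-M_s$ and $M_s$. The top level is fixed at $p_S^\pm=\pm M_S$.

A *probe* of $\nu$ at level $s$ takes two steps. The loads first play the point mass $\nu_0$ at $p_0^+$, and then play $(1-2^{-s})\nu_0+2^{-s}\nu$. If (4) gives the values $v_1,v_2$, the answer is $2^s\big(v_2-(1-2^{-s})v_1\big)$. It is within $2^s\delta$ of $\int G^kd\nu$, where $k$ is the second step.

> **Search** at level $s$, on an interval $I$, for a target $v$.
>
> Convert all answers to values of $F=(G-v)/M_s$. Repeat the following round, with the current interval rescaled to $[0,1]$.
>
> 1. Probe the two endpoints and the uniform distribution. Call the answers $\phi_0,\phi_1,\bar\phi$, and put $\hat t=(\phi_1-\bar\phi)/(\phi_1-\phi_0)$.
> 2. Probe the points $\hat t\pm2m^{-1/2}$, clipped to $[0,1]$.
> 3. Among the four probed points, take the first consecutive pair with a negative answer followed by a positive one. This is the next interval.
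>
> As soon as a single point gives an answer in $[-1/10,1/10]$, stop and return that point.

To *refresh* level $s<S$, copy the current interval $[p_{s+1}^-,p_{s+1}^+]$. Search this copy for $-M_s$ and then for $M_s$, allotting exactly $20m$ probe slots to each search. At the end, store the results as $p_s^-$ and $p_s^+$.

> **Multi-scale price search**, run by every load.
>
> *Start-up.* Refresh levels $S-1,\ldots,0$ in order. During start-up only, make each probe in one step by playing $\nu$ directly. In unused slots, play the price 0.
>
> *Operation.* Number the subsequent pairs of steps $j=1,2,\ldots$. Give pair $j$ to the level $s$ for which $j/2^s$ is an odd integer. Each level $s<S$ uses its pairs to refresh itself repeatedly. In unused pairs, play the price $p_0^+$.

All loads see the same answers, so they store the same prices.

## IV. Optimality of the Multi-scale Price Search

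We begin with the upper bound. The first lemma shows that the search saves a factor of order $\log L$ over bisection, even for a moving function.

**Lemma 1.** *Let $\eta=1/(750m)$. Let $F_1,F_2,\ldots:I\to[-4,4]$ be nondecreasing and $2^L/|I|$-Lipschitz, with $\|F_{j+1}-F_j\|_\infty\le\eta$. Suppose $F_1\le-1/4$ at the left end of $I$ and $F_1\ge1/4$ at the right end. Suppose probe $j$ is answered for $F_j$ with error at most $\eta$. Then the search stops at some probe $j\le20m$ and returns a point $p$ with $|F_j(p)|\le1/8$.*

*Proof.* See Appendix.

**Proposition 1.** *On every admissible sequence, the multi-scale price search has $\varepsilon^k\le5M_0$ for all $k\ge40L^2$.*

*Proof.* See Appendix.

For the lower bounds, set

$$\ell=\lfloor10^{-4}L/\log L\rfloor,\qquad h=\ell\delta,\qquad w=\delta^{3/4}.$$

A *block* of height $H$ at price $\pi$ is the response that is $0$ below $\pi$, equals $H$ above $\pi+w$, and is linear in between.

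We divide the loads as evenly as possible into at most $\min(n,L)$ groups. Each group shares equally a sum of nonoverlapping blocks of height at most $2h$. Such a sum has slope at most $2h/w\le1/(2L)$, and a group has at least $n/(2L)$ members. Individual responses are therefore $1/n$-Lipschitz. One group also holds a permanent block of height $\delta$ at $1-w$, which ensures Assumption 2 in the constructions below. Each load's interval $[a_i,b_i]$ runs from zero to its largest possible response.

**Proposition 2.** *For $n\ge2$, every deterministic algorithm has $\mathcal E\ge h/4$.*

*Proof.* See Appendix.

For randomized algorithms we use a *random staircase* with $N\le\lceil\delta^{-1/2}\rceil$ cells. Let $n\ge L$ and $J=\lfloor L/20\rfloor$. Draw independent fair signs $\sigma_{l,t}$ for $0\le l<N$ and $1\le t\le J$, and put

$$\pi_{l,t}=\frac1{2N}\Big(l+\frac12+\sum_{1\le j<t}\sigma_{l,j}4^{-j}\Big),\qquad 1\le t\le J+1.$$

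Group $t\le J$ has a block of height $h/J$ at each $\pi_{l,t}$. Group $J+1$ has a block of height $2h$ at each $\pi_{l,J+1}$.

The blocks of cell $l$ lie in $[l/(2N),(l+1)/(2N)]$ and have total height $3h$. The difference $\pi_{l,J+1}-\pi_{l,t}$ has sign $\sigma_{l,t}$ and modulus at least $4^{-J}/(3N)>w$. Consequently, whenever

$$3hl+h\le C^k\le3hl+2h, \tag{5}$$

an optimal price lies in the tall block of cell $l$. The optimal total consumption of group $t\le J$ is then

$$\big(l+\mathbf 1\{\sigma_{l,t}=1\}\big)h/J. \tag{6}$$

Group $t$ thus needs $\sigma_{l,t}$, but its disutilities reveal only signs with second index less than $t$.

**Lemma 2.** *Fix a finite interval of time steps, called an episode. During it, let the staircase responses be multiplied by deterministic factors in $[0,1]$. Let $C^k=\bar C^k+\xi^k$, with $\bar C^k$ deterministic and $\xi^k$ uniform on $[0,\delta/2]$. Assume the signs and the $\xi^k$ are independent of each other, of the seed and of all earlier problem data.*

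*Suppose that for each $l$ there is a deterministic time $k_l$ in the episode at which the factor is $1$ and (5) holds surely. If $\frac1N\sum_l\mathbb E\,\varepsilon^{k_l}\le h/20$, then*

$$\frac{NJ}2\le\sum_{k\in\text{episode}}\log\frac{11\,\mathbb E|r^k|}{\delta}. \tag{7}$$

*Proof.* See Appendix.

**Theorem 1.** *There are absolute constants $c,K,\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$.*

*(a) For every $n\ge2$, the infimum of $\mathcal E$ over deterministic algorithms lies between $c\,\delta L/\log L$ and $K\delta L/\log L$. The multi-scale price search meets the upper bound at every $k\ge40L^2$.*

*(b) For $n\ge L$, there is a random admissible sequence on which every randomized algorithm has*

$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,\varepsilon^k\ge c\,\delta L/\log L.$$

*(c) For $n\ge L$, there is a random admissible sequence with time-invariant disutilities, consisting of $\lfloor\delta^{-1/2}/400\rfloor$ preparatory steps and then a ramp of at least $\delta^{-1/2}$ steps. For every randomized algorithm, the average of $\mathbb E\,\varepsilon^k$ over the ramp is at least $c\,\delta L/\log L$.*

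*Proof.* Part (a) follows from Propositions 1 and 2.

For (b), take $N=1$ and use episodes of $24\ell$ steps, with fresh signs in each. The factor $\theta$ rises linearly from 0 to 1 in $8\ell$ steps, stays at 1 for $8\ell$ steps, and returns to 0 in $8\ell$ steps. Put $\bar C^k=\theta h$. The factor contributes drift $4h/(8\ell)=\delta/2$, and $\xi^k$ contributes at most $\delta/2$, so the sequence is admissible.

Suppose the average of $\mathbb E\,\varepsilon^k$ over some episode is at most $h/60$. Then some time in its middle third has $\mathbb E\,\varepsilon^k\le h/20$, and (5) holds at that time. By (7) and Jensen's inequality,

$$J/2\le24\ell\log\ell\le0.0024L.$$

This contradicts $J=\lfloor L/20\rfloor$. So every episode has average error above $h/60$.

For (c), take $N=\lceil\delta^{-1/2}\rceil$ and keep the factor at 1. Put $\bar C^k=0$ during the preparation. On the ramp, let $\bar C^k$ run through $j\delta/2$ for $0\le j<6\ell N$, and keep it constant afterwards. Each cell receives $6\ell$ steps, and (5) holds surely at $2\ell$ of them.

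If the average error over the ramp were at most $h/60$, the best such time in each cell would satisfy the hypothesis of Lemma 2. During the preparation $|r^k|\le1$, because total capacity is $3hN+\delta\le1$. Applying (7) to the preparation and ramp together gives

$$\frac{NJ}2\le\frac N{400}\log\frac{11}\delta+6\ell N\log\ell\le0.0056\,NL,$$

which is again a contradiction. ∎

## V. Comparison with DM-ADMM and PJ-ADMM

Call an algorithm a *proximal price scheme* if, for $k\ge1$,

$$x_i^k=\arg\min_x\Big\{f_i^k(x)-p^kx+\frac\tau2(x-x_i^{k-1})^2\Big\}. \tag{8}$$

Here $p^k$ is any deterministic function of the past residuals, and $x_i^0$ is the point of $[a_i,b_i]$ nearest zero. The weight $\tau=\lambda\mu\ge0$ is common to all loads and constant in time, but it may depend on $\delta$. Equivalently,

$$x_i^k=\chi_i^k(q_i^k),\qquad q_i^k=p^k-\tau(x_i^k-x_i^{k-1}). \tag{9}$$

Dual ascent has $\tau=0$. Expanding the square in the update of [1] shows that DM-ADMM is (8) with $\tau=\rho$ and

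$$y^{k+1}=y^k+\rho r^k,\qquad p^{k+1}=-y^{k+1}-\rho r^k. \tag{10}$$

In our notation, the penalty condition of [1] is $\rho\le\mu/(4(n-1))$. PJ-ADMM [3], with a common proximal coefficient and unit dual relaxation, is (8) and (10) with $\tau>\rho$.

**Proposition 3.** *There is an absolute $c>0$ such that every proximal price scheme has*

$$\mathcal E\ge c\max\Big\{\sqrt{\delta/(1+\lambda)},\ \min(1,\lambda\delta)\Big\}.$$

*Proof.* See Appendix.

**Proposition 4.** *Consider (8) and (10), with either (i) $0<\tau=\rho\le\mu/(4(n-1))$ or (ii) $\tau=2n\rho>0$. Then*

$$\mathcal E\le K\big(\sqrt{\delta/\rho}+(1+\lambda)\delta\big),$$

*where $K$ depends only on $n$ and $\rho$ in case (i), and only on $n$ in case (ii).*

*Proof.* See Appendix.

**Theorem 2.** *Fix $n\ge2$ and let $\delta\to0$. DM-ADMM with a fixed penalty $0<\rho\le\mu/(4(n-1))$ has $\mathcal E=\Theta(\delta^{1/2})$. Every proximal price scheme has $\mathcal E=\Omega(\delta^{2/3})$. PJ-ADMM with $\tau=2n\rho=\mu\delta^{-1/3}$ has $\mathcal E=\Theta(\delta^{2/3})$.*

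*Proof.* For DM-ADMM we have $\lambda\le1/4$, so Propositions 3 and 4(i) match. For a general scheme, use the first term of Proposition 3 when $\lambda\le\delta^{-1/3}$ and the second otherwise. For the stated tuning, $\lambda=2\rho=\delta^{-1/3}$, and Proposition 4(ii) gives $O(\delta^{2/3})$. ∎

The step-change experiments in [1] showed no benefit from the extra parameters of PJ-ADMM. Under persistent drift, its separate proximal weight improves the worst-case exponent.

## VI. Conclusion

With strongly convex disutilities, bounded prices and exact measurements, the best deterministic algorithm that observes only the mismatch has worst-case tracking error of order $\delta L/\log L$. This is an unbounded factor above what a coordinator achieves, and polynomially below what DM-ADMM or any other proximal price scheme achieves.

These results concern orders of growth, and the constants in Section III are far from practical. We have not determined the optimal expected error of randomized algorithms when $n<L$, or the dependence on $n$ in Proposition 4. For time-invariant disutilities, Theorem 1(c) concerns a finite ramp and makes no claim about the limit $k\to\infty$.

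## References

[1] J. Brooks, W. Hager and J. Zhu, "A decentralized multi-block ADMM for demand-side primary frequency control using local frequency measurements," arXiv:1509.08206, 2015.

[2] C. Zhao, U. Topcu and S. H. Low, "Optimal load control via frequency measurement and neighborhood area communication," *IEEE Trans. Power Syst.*, vol. 28, 2013.

[3] W. Deng, M.-J. Lai, Z. Peng and W. Yin, "Parallel multi-block ADMM with $o(1/k)$ convergence," *J. Sci. Comput.*, vol. 71, 2017.

[4] X. Cao and K. J. R. Liu, "Dynamic sharing through the ADMM," arXiv:1702.03874.

[5] A. Simonetto, "Time-varying convex optimization via time-varying averaged operators," arXiv:1704.07338.

[6] Y. Zhang, E. Dall'Anese and M. Hong, "Online proximal-ADMM for time-varying constrained convex optimization," arXiv:2005.03267.

[7] L. Madden, S. Becker and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400.

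[8] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge Univ. Press, 1997.

[9] P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. Syst. Sci.*, vol. 57, 1998.

[10] G. N. Nair, F. Fagnani, S. Zampieri and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, 2007.

[11] P. Indyk, E. Price and D. P. Woodruff, "On the power of adaptivity in sparse recovery," *Proc. FOCS*, 2011.

[12] A. Anagnostopoulos, R. Kumar, M. Mahdian and E. Upfal, "Sorting and selection on dynamic data," *Theoret. Comput. Sci.*, vol. 412, 2011.

[13] A. Vladimirov, L. Elsner and W.-J. Beyn, "Stability and paracontractivity of discrete linear inclusions," *Linear Algebra Appl.*, vol. 312, 2000.

## Appendix

### Proof of Lemma 1

Put $\omega=m^{-1/2}$. In a given round, let $F$ be the function at its first probe, in the rescaled coordinate. All five answers are within $5\eta$ of the corresponding values for $F$.

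Every round starts with $F(0)<-1/20$ and $F(1)>1/20$. This holds initially. In later rounds, both endpoints received answers of the correct sign and of modulus above $1/10$ in the preceding round, and $6\eta<1/20$.

The measure $dF$ therefore has mass $V=F(1)-F(0)\in[1/10,8]$. Integration by parts gives its centroid,

$$\bar t=\frac1V\Big(F(1)-\int_0^1F\Big).$$

The numerator and denominator are each estimated within $10\eta$. Hence $|\hat t-\bar t|\le400\eta\le\omega$.

Suppose that $4m$ rounds finish without a return. A round that keeps the middle pair multiplies the length of the interval by at most $4\omega$. By the Lipschitz bound and $V\ge1/10$, the length never falls below $2^{-L}|I|/10$. The number of such rounds is therefore at most

$$\frac{L+4}{\log(\sqrt m/4)}\le3m.$$

Now consider a round that keeps the right pair; the left pair is symmetric. The retained interval has mass at least $1/5-10\eta\ge1/10$ and lies to the right of $\bar t+\omega$. Since $\int(t-\bar t)\,dF=0$, the mass to the left of $\bar t$ is at least $\omega/10$. This mass is discarded.

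Drift adds at most $10\eta$ to $V$ per round, and so at most 1 over all $4m$ rounds. The total discarded mass is thus at most 9, and at most $90\sqrt m$ rounds keep an outer pair. But $3m+90\sqrt m<4m$ for small $\delta$, a contradiction.

The returned point satisfies $|F_j(p)|\le1/10+\eta\le1/8$. ∎

### Proof of Proposition 1

We prove by downward induction on $s$ that, from its first refresh onward, level $s$ satisfies

$$|G^k(p_s^\pm)\mp M_s|\le M_s/4. \tag{11}$$

For $s=S$, this holds at all times by (3).

Let $s<S$. During operation, level $s$ has one probe slot every $2^{s+2}$ steps. Its refreshes therefore finish at intervals of at most $T_s=160\cdot2^sm$ steps, and $T_s\delta\le M_s/16$. Its start-up refresh begins $40m(s+1)\le T_s$ steps before operation does.

Let $I$ be the interval copied from level $s+1$. By induction, throughout the refresh, $G^k/M_s$ lies in $[23/16,41/16]$ at the right end of $I$ and in $[-41/16,-23/16]$ at the left end. So $F=(G^k\mp M_s)/M_s$ meets the range and endpoint conditions of Lemma 1.

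By (3), $|I|\le2+5M_s$. The Lipschitz constant $1/M_s$ is therefore at most $2^L/|I|$. The error of an answer and the drift between probes are each at most $2^{s+2}\delta/M_s=\eta$. This accuracy does not depend on the value of $p_0^+$.

By Lemma 1, both searches finish within their slots, and each returns a price whose value is within $M_s/8$ of its target. That price is replaced at most $2T_s$ steps later, during which $G^k$ drifts by at most $M_s/8$. This proves (11).

Finally, every measure probed at level $s$ is supported where $|G^k|\le3M_s$. Start-up takes $40mS\le40L^2$ steps. After it, (4) and (11) give

$$\varepsilon^k\le\tfrac54M_0+2^{-s}\cdot3M_s\le5M_0. \qquad ∎$$

### Proof of Proposition 2

Use two groups. An episode has parameters $(j,j')$, both in $\{0,\ldots,\lfloor\delta^{-1/2}\rfloor-1\}$. Group 1 has a block of height $2\theta h$ at $jw$, and group 2 has one at $j'w$. The factor $\theta$ rises linearly from 0 to 1 in $12\ell$ steps and then returns to 0 in $12\ell$ steps.

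Let $z_1^k,z_2^k$ be the groups' total consumptions, and let $Q$ round down to a multiple of $\delta/4$. Set

$$C^k=2\theta h+\sum_{i=1}^2\big(z_i^k-Q(z_i^k)\big),\qquad\text{so that}\qquad r^k=Q(z_1^k)+Q(z_2^k)-2\theta h.$$

This is well defined because $x^k$ does not depend on $C^k$. Since the algorithm is deterministic, the sequence can be fixed in advance. Its drift is at most $6h/(12\ell)+\delta/2=\delta$, and it is admissible.

Fix any history before the episode. Suppose that $\varepsilon^k<h/4$ throughout the rising half, for every $(j,j')$. Then $z_1^k,z_2^k\in[-h,3h]$. The number of possible sequences of rounded pairs in that half is at most

$$(16\ell+1)^{24\ell}\le2^{0.0024L}<\lfloor\delta^{-1/2}\rfloor.$$

Hence two episodes $(j,j)$ and $(j',j')$, with $j<j'$, produce the same sequence.

The episodes $(j,j')$ and $(j',j)$ produce that sequence too. Indeed, if the residuals have agreed so far, each group acts as it does in the diagonal episode with its own parameter. The next rounded pair and the next residual then agree as well.

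At $\theta=1$, the optimal total of group 1 is $2h$ in $(j,j')$ and at most $\delta/2$ in $(j',j)$. Its actual totals differ by less than $\delta/4$. This is incompatible with both errors being below $h/4$.

Thus, after every history, some episode forces an error of at least $h/4$. Concatenating such episodes proves the claim. ∎

### Proof of Lemma 2

Let $Z$ consist of the seed and all problem data before the episode. Let $\Pi$ be the list of residuals during the episode. Write $\sigma_{<t}$ for all signs with second index less than $t$.

The total of group $t$ at time $k_l$ is a function of $(Z,\Pi,\sigma_{<t})$. Comparing it with $(l+1/2)h/J$ gives a guess of $\sigma_{l,t}$. By (6), a wrong guess contributes at least $h/(2J)$ to $\varepsilon^{k_l}$. The probability of a wrong guess, averaged over $(l,t)$, is therefore at most $1/10$.

The chain rule, Fano's inequality and concavity of the binary entropy $H_2$ give

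$$H(\sigma\mid Z,\Pi)\le\sum_{t,l}H(\sigma_{l,t}\mid Z,\Pi,\sigma_{<t})\le NJ\,H_2(1/10)\le NJ/2.$$

Hence $I(\sigma;\Pi\mid Z)\ge NJ/2$.

On the other hand, $x^k$ is determined by $Z$, $\sigma$ and the earlier residuals. Conditionally on these, $r^k$ is uniform on an interval of length $\delta/2$. Also, a real random variable $X$ has differential entropy at most $\log(2e\,\mathbb E|X|)$. Since conditioning does not increase entropy,

$$I(\sigma;r^k\mid Z,\text{earlier residuals})\le\log(2e\,\mathbb E|r^k|)-\log(\delta/2).$$

Summing over the episode and using $4e<11$ proves (7). ∎

### Proof of Proposition 3

*First bound.* Put $A=\frac18\sqrt{\delta/(1+\lambda)}$. If $A<\delta$, Proposition 2 suffices, so assume $A\ge\delta$. Let

$$H=4A\le\tfrac14,\qquad T=\lceil6A/\delta\rceil\le7A/\delta,\qquad R_a(q)=\min\{H,\max(0,q-a)\}.$$

Take identical loads with total response $X^k$. Their total $z^k$ and the common value $q^k$ in (9) are uniquely determined by

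$$z^k=X^k(q^k),\qquad q^k+\lambda z^k=p^k+\lambda z^{k-1}. \tag{12}$$

An episode has a parameter $a\in[H,1-H]$ and starts from $X=R_0$ and $C=0$. First $X$ changes linearly to $R_0+R_a$ in $T$ steps. Then $C$ rises linearly to $6A$ in $T$ steps. Finally both changes are undone in reverse order. This is admissible.

Fix any past, and suppose $|r^k|\le A$ throughout the episode for every $a$. Consider the run with $a=1-H$. During its first stage, $z^k\le A$, so $q^k<H$. At the end of the ramp, $z^k\ge5A$, so $q^k>1-H$.

The running maximum of $q^k$ within the episode, clipped to $[H,1-H]$, therefore rises by at least $1/(2T)$ at some ramp step $k$. Let $a<1-H$ be its value just before that step.

The run with this parameter $a$ agrees with the first run through time $k-1$, because their responses agree on $(-\infty,a]$. By (12), its values $q',z'$ at time $k$ satisfy

$$q'+\lambda z'=q^k+\lambda z^k\ge a+\frac1{2T}+\lambda H.$$

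But $z'\le C^k+A\le H+3A$, which forces $q'\le a+3A$. Hence $1/(2T)\le3A(1+\lambda)$, and so

$$\delta\le42A^2(1+\lambda)=\tfrac{42}{64}\delta,$$

a contradiction. Some episode thus forces $|r^k|>A$ after every past, and $\mathcal E\ge A$.

*Second bound.* Let $C^k=0$, and let $\theta^k$ move linearly back and forth between 0 and 1, taking $\lceil1/\delta\rceil$ steps each way. Give two groups of $\lfloor n/2\rfloor$ loads the individual responses $(p\pm\theta^k)/n$, clipped to $[-2/n,2/n]$. Any remaining load has response zero. This sequence is admissible, and the optimal consumptions are $\pm\theta^k/n$.

Suppose $\varepsilon^k\le B\le1/6$ for all large $k$. Then no clipping occurs at these times. Let $\Delta^k$ be $n$ times the difference between the consumptions of a load in the first group and a load in the second. The error bound and (9) give

$$|2\theta^k-\Delta^k|\le3B,\qquad \lambda(\Delta^k-\Delta^{k-1})=2\theta^k-\Delta^k.$$

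During one rise of $\theta^k$, which takes at most $2/\delta$ steps, $\Delta^k$ increases by at least $2-6B\ge1$. Thus $\lambda\le6B/\delta$. It follows that $\mathcal E\ge\min(1,\lambda\delta)/6$. ∎

### Proof of Proposition 4

All constants below have the dependence stated in the proposition, and $K$ may change from line to line.

*Step 1: a switched linear system.* Put $u^k=x^k-x^{k-1}$, $\zeta^k=(u^k,r^k)$ and $\gamma=\rho/\tau\le1$. By (9) and Assumption 3,

$$u_i^{k+1}=\beta_i(q_i^{k+1}-q_i^k)+O(\delta)$$

for some $\beta_i\in[0,1/\mu]$ depending on $k$. By (10), $p^{k+1}-p^k=-\rho(2r^k-r^{k-1})$. Solving for $u_i^{k+1}$ gives $\zeta^{k+1}=P_\alpha\zeta^k+O(\delta)$, where $P_\alpha(u,r)=(u',r')$ is defined by

$$u_i'=\alpha_i\big(u_i-\gamma(r+U)\big),\qquad r'=r+U'.$$

Here $U=\sum_iu_i$, $U'=\sum_iu_i'$ and $\alpha_i=\tau\beta_i/(1+\tau\beta_i)$. We have $\alpha\in[0,\bar\alpha]^n$, where we take $\bar\alpha=\lambda/(1+\lambda)$ in case (i) and $\bar\alpha=1$ in case (ii).

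Let $\kappa=1/\bar\alpha-1$. Then $u_i'\big(u_i-\gamma(r+U)-u_i'\big)\ge\kappa u_i'^2$. Sum over $i$ and use

$$2U'(r+U)=r'^2-r^2+U^2-(U-U')^2.$$

For $V=\|u\|_2^2+\gamma r^2$, this gives

$$V-V'\ge2\kappa\|u'\|_2^2+\gamma U^2+(1-\gamma n)\|u-u'\|_2^2. \tag{13}$$

Consider any unperturbed trajectory of the matrices $P_\alpha$. In case (i), $\kappa\ge4(n-1)$, so the right side of (13) is at least $(n-1)(6\|u'\|_2^2-2\|u\|_2^2)$. Summing shows that $u\to0$. In case (ii), $1-\gamma n=1/2$, so $U\to0$ and $u-u'\to0$. In both cases the steps of the trajectory tend to zero.

*Step 2: a norm that controls total variation.* We use the following theorem from [13]. Suppose that every trajectory $\zeta^{j+1}=P_j\zeta^j$, with each $P_j$ in a given finite set of square matrices, satisfies $\zeta^{j+1}-\zeta^j\to0$. Then there is a $K$ such that every trajectory satisfies $\sum_j\|\zeta^{j+1}-\zeta^j\|_\infty\le K\|\zeta^0\|_\infty$.

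Apply this to the matrices with $\alpha\in\{0,\bar\alpha\}^n$. Define a norm by

$$\|\zeta\|_*=\|\zeta\|_\infty+2\sup\sum_j\|\zeta^{j+1}-\zeta^j\|_\infty,$$

with the supremum taken over trajectories starting at $\zeta$. The definition gives

$$\|P_\alpha\zeta\|_*+\|P_\alpha\zeta-\zeta\|_\infty\le\|\zeta\|_*$$

for these $\alpha$. The left side is convex in $\alpha$, so the inequality holds on all of $[0,\bar\alpha]^n$. For the actual iterates, $d_k=\|\zeta^k\|_*$ therefore satisfies

$$d_{k+1}+\|\zeta^{k+1}-\zeta^k\|_\infty\le d_k+K\delta. \tag{14}$$

*Step 3: the residual.* Let $D=\limsup_kd_k$, which is finite because the intervals $[a_i,b_i]$ are bounded. We claim that

$$D\le K\big(\sqrt{\delta/\rho}+(1+\lambda)\delta\big). \tag{15}$$

We may assume that $D/\delta$ exceeds a large constant. Choose $c_1>0$ with $\|\zeta\|_\infty\ge2c_1\|\zeta\|_*$ for all $\zeta$, and put $B=c_1D/(10n)\ge\delta$. Let $T=\lfloor c_2D/\delta\rfloor\ge1$, with $c_2>0$ small.

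There are arbitrarily late times $k$ with $d_k\ge D-\delta$ and $d_{k-T}\le D+\delta$. At such a time, $\|\zeta^k\|_\infty\ge10nB$. By (14), the total variation of $\zeta$ on $[k-T,k]$ is at most $2\delta+K\delta T\le B$. There are two cases.

Suppose first that $|r^k|\ge10nB$. Then (10) gives $|y^k-y^{k-T}|\ge9\rho BT$. For all late $j$, we have $|q_i^j+y^j|\le4\tau D$ and $|y^{j+1}-y^j|\le2\tau D$. By Assumption 2, $-y^j\ge1+4\tau D$ then implies $r^j\ge0$, and $-y^j\le-4\tau D$ implies $r^j\le0$.

So $-y^j$ either eventually stays in $[-6\tau D,1+6\tau D]$, or moves monotonically toward that interval and converges. In either event, $|y^k-y^{k-T}|\le1+12\tau D$ for late $k$. Hence $\rho D^2/\delta\le K(1+\tau D)$. Since $\tau/\rho\le2n$, this gives (15).

Suppose instead that $u_i^k\ge10nB$ for some $i$; the opposite sign is symmetric. Since $|\sum_lu_l^k|\le|r^k-r^{k-1}|+\delta\le2B$, some load $l$ has $u_l^k\le-10B$. Throughout the window, $u_i\ge9B$ and $u_l\le-9B$.

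Responses drift by at most $BT$ over the window. By (9), $q_i$ must therefore rise by at least $8\mu BT$, and $q_l$ must fall by at least as much. But $q_i-q_l=\tau(u_l-u_i)$ changes by at most $2\tau B$. Thus $T\le\lambda$, which again gives (15).

*Step 4: the allocation.* Choose $\pi^k$ between $\min_iq_i^k$ and $\max_iq_i^k$ with $g^k(\pi^k)=r^k$. Put $\hat x^k=\chi^k(\pi^k)$ and $v^k=x^k-\hat x^k$, so that $\sum_iv_i^k=0$. By (2),

$$\|\hat x^k-x^{\star k}\|_1=|r^k|,\qquad\|\hat x^k-\hat x^{k-1}\|_1\le|r^k-r^{k-1}|+2\delta.$$

Strong convexity and (9) give

$$\mu\|v^k\|_2^2\le\sum_i(q_i^k-\pi^k)v_i^k=-\tau\langle u^k,v^k\rangle.$$

Substitute $u^k=v^k-v^{k-1}+\hat x^k-\hat x^{k-1}$, and put $\vartheta=\lambda/(1+\lambda)$. The Cauchy–Schwarz inequality yields

$$\|v^k\|_2\le\vartheta\|v^{k-1}\|_2+|r^k-r^{k-1}|+2\delta.$$

Adding (14), we find that $W_k=\|v^k\|_2+d_k$ satisfies

$$W_k\le\vartheta W_{k-1}+(1-\vartheta)d_{k-1}+K\delta.$$

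Therefore $\limsup_kW_k\le D+K(1+\lambda)\delta$. Since $\varepsilon^k\le\sqrt n\,W_k$, the proposition follows from (15). ∎
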